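# Exact Contraction Rates of the Branch-and-Lift Parameterization Error for Single-Input Systems

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how fast the set of states compatible with the first $M+1$ Legendre coefficients of a given control shrinks as $M$ grows. This set is the parameterization error of the branch-and-lift algorithm. The system is smooth and control-affine with one bounded input. The control is piecewise continuous and unsaturated on finitely many interior arcs, and bang-bang elsewhere. At continuity points inside an interior arc, the set rescaled by $M$ converges to an explicit segment. On bang arcs and at the final time, the set rescaled by $M^2$ converges to an explicit zonoid. Before the first interior arc, and on every bang arc for linear systems, the contraction is exponential, and its exact exponent is found at all interior times where the input field is nonzero. The constants involve the equilibrium measure and the Green function of the interior arcs. For problems without state constraints whose minimizer has this structure, finitely many switches, and quadratic growth, the min-max upper bound of branch-and-lift has gap asymptotic to $\mathcal C/M^2$ with an explicit $\mathcal C>0$, even with exact enclosures and unlimited branching.

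**Keywords** Optimal control · Branch-and-lift · Singular arcs · Markov moment problem · Equilibrium measure

## 1 Introduction

A deterministic global optimal control method has to search an infinite-dimensional set with finite-dimensional tools. The branch-and-lift algorithm of Houska and Chachuat [1] branches on the vector $a$ of the first $M+1$ coefficients of the control. The effect of all remaining coefficients on the state at time $t$ is collected in a set $\mathbb E_M(t,a)$. Branching cannot reduce this set. Only lifting, which increases $M$, can do so. The size of $\mathbb E_M$ therefore determines the dimension in which the search takes place. Two lines of earlier work bear on this size.

**Uniform Error Bounds** Exponential contraction of $\mathbb E_M(t,a)$, uniformly in $t$ and $a$, is derived in [1, Theorem 4.1], and it leads to a bound of order $\log(1/\varepsilon)$ on the number of lifting steps. A later paper gives worst-case run-time bounds in Hilbert space [2]. The exponential bound rests on [1, Assumption 4.1], which requires piecewise smooth functions to be approximable by smooth basis functions with exponentially small error almost everywhere. A function with a jump cannot be approximated in this way, and the kernel to which the assumption is applied has a jump at time $t$. For polynomial bases, Jackson's theorem [3] gives the order $1/M$ instead.

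**Moment Problems** For the integrator $\dot x=u$, the question is how well finitely many moments determine a distribution function. It has two classical versions.

1. For *bounded densities*, it is Markov's problem. Its extremal solutions are bang-bang [4], and its moment body is the reachable set of a chain of integrators [5]. Sharp constants are known for functions with constant bounds and a gap in their Fourier spectrum [6, 7].
2. For *positive measures*, the answer is given by the Christoffel function. For sufficiently regular measures, its asymptotics involve the equilibrium density on the support [8, 9] and the Green function off the support [10].

Optimal controls typically combine features of both versions. On a singular arc the control can be perturbed in both directions, within time-varying limits, whereas on a bang arc it can be perturbed in one direction only. Nonlinear dynamics then carry the error from one arc to the next. This paper treats that situation for smooth single-input systems with Legendre parameterization, and makes two contributions:

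(i) For a fixed control with finitely many interior arcs, it finds the limits of $\mathbb E_M$ at the scales $1/M$ and $1/M^2$. It also finds the exact exponential rate before the first interior arc, and on all bang arcs for linear systems (Theorem 4.1).

(ii) In the absence of state constraints, it shows that the min-max upper bound of [1] lies between the best bang-bang costs with $M$ and $M+1$ switches. For a minimizer with finitely many switches and quadratic growth, it computes the leading term of the gap (Theorem 5.1). This gives a lower bound on the number of lifting steps, with a sharp constant, for implementations based on that upper bound.

Several ingredients come from elsewhere. Nonlinear terms are handled with Goh's transformation [11], and the drift along a double Lie bracket is familiar from singular control and small-time controllability [12, 13]. The rescaling argument is in the spirit of Lubinsky's approach to universality for orthogonal polynomials [14]. The cube-root law in (ii) has the form of the Panter–Dite quantization formula [15]. Optimal node distributions for sampled controls are studied in [16].

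Section 2 states the problem and Sect. 3 collects the tools. The two main results are in Sects. 4 and 5, with proofs in Appendices A and B. Section 6 works out an example, and Sect. 7 concludes.

## 2 Problem Statement

We consider the system

$$\dot x(t)=f(x(t))+G(x(t))u(t),\qquad x(0)=x_0,\qquad t\in[0,T],\tag{1}$$

with solution $x(t,u)$, under the following blanket assumptions:

**A1:** The fields $f,G:\mathbb R^{n_x}\to\mathbb R^{n_x}$ are smooth and globally Lipschitz continuous.

**A2:** The admissible controls are the measurable functions $u:[0,T]\to[-1,1]$.

**A3:** The control is parameterized by Legendre polynomials on $[0,T]$.

Any other control interval reduces to A2 by an affine substitution. As in [1], $\mathbb U_M(a)$ denotes the set of admissible controls whose coefficients of degree $0,\dots,M$ equal $a$, and $\mathbb D_M$ is the set of $a$ for which $\mathbb U_M(a)\ne\varnothing$. If $y(t,a)$ is the response to the polynomial with coefficients $a$, then

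$$\mathbb E_M(t,a):=\{x(t,v)-y(t,a)\mid v\in\mathbb U_M(a)\}.$$

We fix an admissible control $u$, write $x(t):=x(t,u)$, and denote its coefficient vector of order $M$ by $a^M$. Let $\Pi_M$ be the space of real polynomials of degree at most $M$, and define

$$\mathbb W_M:=\Big\{w\ \Big|\ |u+w|\le1,\ \int_0^T wp\,\mathrm ds=0\ \text{ for all }p\in\Pi_M\Big\},$$

$$\mathbb X_M(t):=\{x(t,u+w)-x(t)\mid w\in\mathbb W_M\}.$$

The set $\mathbb X_M(t)$ is a translate of $\mathbb E_M(t,a^M)$, so the two have the same shape and diameter. The problem is to describe it as $M\to\infty$.

### 2.1 Notation

For a perturbation $w$, we put $W_0:=w$ and $W_k(t):=\int_0^tW_{k-1}\,\mathrm ds$. If $w\in\mathbb W_M$ and $M\ge2$, then $W_1,W_2,W_3$ vanish at $T$, and we extend $W_0,\dots,W_3$ by zero to $\mathbb R$. The supremum norm on a set $K$ is $\|\cdot\|_K$. Sets converge in the Hausdorff metric. Constants $C$ and the symbols $O$, $o$ are uniform in $w$, and $C$ never depends on $M$.

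The Lie bracket is $[G,f]:=Df\,G-DG\,f$. With $Z(t,s)$ the transition matrix of $Df(x(t))+u(t)DG(x(t))$, we set

$$b_1(t,s):=Z(t,s)[G,f](x(s)),\qquad b_2(t,s):=Z(t,s)[G,[G,f]](x(s)).$$

## 3 Background

### 3.1 Equilibrium Measure and Green Function

Let $S=\bigcup_{j=1}^m[\alpha_j,\beta_j]$ be a union of disjoint intervals of positive length. Its equilibrium measure is the probability measure on $S$ with density

$$\omega_S(s)=\frac{|q(s)|}{\pi\sqrt{\Delta(s)}},\qquad \Delta(s):=\prod_{j=1}^m|s-\alpha_j|\,|s-\beta_j|.$$

Here $q$ is the monic polynomial of degree $m-1$ for which $q/\sqrt\Delta$ has integral zero over every bounded gap of $S$. The Green function $g_S$ equals $\int_S\log|z-s|\,\omega_S(s)\,\mathrm ds$ minus the constant value of this integral on $S$. We use the following standard properties [10, 17].

**P1.** The density $\omega_S$ has a positive lower bound on $S$. The function $g_S$ is continuous on $\mathbb C$, positive off $S$, and tends to infinity with $|z|$. It increases with $|\operatorname{Im}z|$ and decreases on $(-\infty,\min S]$.

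**P2.** The function $\theta_S(s):=\pi\int_{S\cap(-\infty,s]}\omega_S$ extends holomorphically to a neighborhood of $\operatorname{int}S$, and $\operatorname{Im}\theta_S=g_S$ in the upper half of this neighborhood. In particular, $g_S(s+\mathrm iy)/y\to\pi\omega_S(s)$ as $y\downarrow0$, locally uniformly on $\operatorname{int}S$.

**P3.** The functions $\omega_S$ and $g_S$ depend continuously on the endpoints of $S$, locally uniformly on $\operatorname{int}S$ and $\mathbb C\setminus S$, respectively.

**P4.** Every $p\in\Pi_M$ satisfies $|p(z)|\le\|p\|_S\,e^{Mg_S(z)}$. The Fekete polynomials $q_n\in\Pi_n$ of $S$ satisfy $n^{-1}\log(|q_n(z)|/\|q_n\|_S)\to g_S(z)$ locally uniformly on $\mathbb C\setminus S$.

### 3.2 Functions Without Low Frequencies

By Jackson's theorem in $L^1$ [3, Chap. 7], the function $(t-\cdot)_+^{k-1}$ is within $CM^{-k}$ of $\Pi_M$, uniformly in $t$. Hence

$$\forall w\in\mathbb W_M,\qquad\|W_k\|_\infty\le CM^{-k},\qquad k=1,2,3.\tag{2}$$

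Sharp constants will come from the first- and second-order cases of Hörmander's extension of Bohr's inequality.

**Proposition 3.1** (Hörmander [6]) *Let $\alpha,\beta,\Lambda>0$. Let $U:\mathbb R\to\mathbb R$ be bounded, with a Lipschitz derivative and $-\alpha\le U''\le\beta$. Suppose that its distributional Fourier transform vanishes on $(-\Lambda,\Lambda)$. Let $U_*$ be a $C^1$ function of period $2\pi/\Lambda$ and mean zero such that $U_*''=\beta$ on one subinterval of each period and $U_*''=-\alpha$ on the rest. Then $U(\mathbb R)\subseteq U_*(\mathbb R)$ and $U'(\mathbb R)\subseteq U_*'(\mathbb R)$.*

We use this with $\alpha=1+\bar u$, $\beta=1-\bar u$, and $\Lambda=\pi\omega$. Then $U_*'$ is a triangle wave of period $2/\omega$, and

$$\|U_*'\|_\infty=\frac{1-\bar u^2}{2\omega},\qquad \max U_*-\min U_*=\frac{1-\bar u^2}{4\omega^2}.\tag{3}$$

The next lemma converts such bounds into a mean-square bound. Comparison arguments of this kind are classical for periodic functions [7].

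**Lemma 3.1** *Let $V$ be Lipschitz continuous on a compact interval $I$, with $-\alpha\le V'\le\beta$ for some $\alpha,\beta>0$, and put $c:=1/\alpha+1/\beta$. If $|\int_{I'}V|\le\mu$ for every subinterval $I'$, then*

$$\int_IV^2\le\frac{2\mu}{3c}|I|+2\mu\|V\|_I.$$

*Proof* Consider the maximal intervals on which $V\neq0$. At most two of them reach an endpoint of $I$, and each of these contributes at most $\mu\|V\|_I$.

Let $I'$ be any other one. Put $A(h):=\int_{I'}(|V|-h)_+$, and let $\lambda(h)$ be the measure of $\{|V|>h\}\cap I'$. On a component of this set of length $l$, the graph of $|V|-h$ lies under a triangle of area $l^2/(2c)$. Thus $A\le\lambda^2/(2c)$, which gives $A'=-\lambda\le-\sqrt{2cA}$ almost everywhere.

Define $H\geq0$ by $A(0)=cH^2/2$. Then $A(h)\le\frac c2(H-h)_+^2$, $cH\le|I'|$, and $H^2\le2\mu/c$. Consequently,

$$\int_{I'}V^2=2\int_0^\infty A(h)\,\mathrm dh\le\frac{cH^3}3\le\frac{2\mu}{3c}|I'|.$$

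Summing over $I'$ completes the proof. □

### 3.3 Goh's Transformation

Let $\varphi_r$ denote the flow of $G$. For an admissible control $u+w$, define $e$ by

$$x(t,u+w)=\varphi_{W_1(t)}\big(x(t)+e(t)\big).\tag{4}$$

**Lemma 3.2** *We have $|e(t)|\le C\int_0^t|W_1|\,\mathrm ds$ and*

$$e(t)=\int_0^t\Big(b_1(t,s)W_1+\tfrac12b_2(t,s)W_1^2\Big)\mathrm ds+O\Big(\int_0^t\big(|e|^2+|e||W_1|+|W_1|^3\big)\mathrm ds\Big).\tag{5}$$

*If $\|W_1\|_\infty=O(M^{-1})$ and $\|W_2\|_\infty=O(M^{-2})$, then $\|e\|_\infty=O(M^{-2})$ and the remainder in (5) is $O(M^{-3})$.*

*Proof* The function $z=x+e$ stays in a fixed compact set and solves $\dot z=\tilde f(W_1,z)+uG(z)$, where

$$\tilde f(r,z):=D\varphi_r(z)^{-1}f(\varphi_r(z))=f(z)+r[G,f](z)+\tfrac12r^2[G,[G,f]](z)+O(|r|^3).$$

Gronwall's lemma gives the first bound, and variation of constants gives (5). Since $b_1$ is Lipschitz continuous in $s$,

$$\int_0^tb_1(t,s)W_1\,\mathrm ds=b_1(t,t)W_2(t)-\int_0^t\partial_sb_1(t,s)\,W_2\,\mathrm ds.\tag{6}$$

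Under the additional hypotheses, the first bound gives $e=O(M^{-1})$. Equations (5) and (6) improve this to $e=O(M^{-2})$, and the bound on the remainder follows. □

## 4 Image of the Parameterization Error Along a Given Control

This section describes $\mathbb X_M(t)$ for controls with the following arc structure.

**Assumption 4.1** *There is a nonempty set $S\subseteq[0,T]$, consisting of finitely many disjoint compact intervals of positive length, such that:*

1. *On $\operatorname{int}S$, the control $u$ has finitely many discontinuities, and $\|u\|_K<1$ for every compact $K\subset\operatorname{int}S$.*
2. *On every compact interval in $[0,T]\setminus S$, it takes only the values $\pm1$ and switches finitely often.*

We call the components of $S$ *interior arcs*. For an optimal control they are typically singular arcs, or arcs along a state constraint. Let $S^\circ$ be the set of continuity points of $u$ in $\operatorname{int}S$, the interior being taken in $\mathbb R$. Let $\Sigma$ be the set of switching times outside $S$. These may accumulate at the ends of $S$, so chattering junctions are allowed. Finally, define

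$$\ell(t):=\frac{1-u(t)^2}{\omega_S(t)}\quad\text{for }t\in S^\circ,\qquad\ell(t):=0\quad\text{otherwise}.$$

**Theorem 4.1** *Let Assumption 4.1 and the blanket Assumptions A1–A3 hold.*

1. *If $t\in S^\circ$, then*
$$M\,\mathbb X_M(t)\ \to\ \big[-\tfrac12,\tfrac12\big]\,\ell(t)\,G(x(t)).\tag{7}$$

2. *If $t\in[0,T]\setminus S$ or $t=T$, then*
$$M^2\,\mathbb X_M(t)\ \to\ \mathbb L(t):=\Big\{\frac1{24}\int_0^t\nu(s)\,\ell(s)^2\,b_2(t,s)\,\mathrm ds\ \Big|\ \nu\text{ measurable},\ 0\le\nu\le1\Big\}.\tag{8}$$

3. *Let $t\in(0,T)\setminus S$ and $G(x(t))\ne0$. Put $\kappa:=\frac12$ if $t\in\Sigma$ and $\kappa:=1$ otherwise. Then*
$$\liminf_{M\to\infty}\frac1M\log\operatorname{diam}\mathbb X_M(t)\ \ge\ -\kappa\,g_S(t).\tag{9}$$
*If $t<\min S$, or if $f$ is affine and $G$ is constant, then the limit exists and equals $-\kappa g_S(t)$.*

The proof is in Appendix A. Its idea is that a perturbation has a fixed sign on each bang arc, so the moment conditions make it exponentially small in measure there. Almost all of the $M+1$ conditions then act on $S$. Near $t\in S^\circ$, they remove the frequencies below $\pi\omega_S(t)M$ and leave the higher ones free.

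**Remark 4.1** If $G(x_0)\neq0$, statement 1 with $u=0$ shows that the diameter has exact order $1/M$ for small $t>0$. For such systems, no valid enclosure satisfies the uniform exponential bound in [1, Assumption 5.2] with Legendre polynomials. Statement 3 identifies times at which exponential contraction does hold.

**Remark 4.2** All three laws are nonlocal in time. For example, the exponential rate on an initial bang arc is set by the position of the interior arcs that come later. It does not depend on the values of the control on them.

## 5 The Number of Lifting Steps

We now minimize $J(v):=\Psi(x(T,v))$ over the admissible controls, where $\Psi$ is twice continuously differentiable and there are no state constraints. The optimal value is denoted by $\mathcal V$.

### 5.1 The Min-Max Upper Bound

With exact enclosures and unlimited branching, the upper bound [1, Eq. (15)] at order $M$ is

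$$\overline{\mathcal V}_M:=\inf_{a\in\mathbb D_M}\ \sup_{v\in\mathbb U_M(a)}J(v).$$

Let $\mathcal B_M$ be the infimum of $J$ over bang-bang controls with at most $M$ switches. Markov's description of extremal densities [4] relates these two quantities.

**Proposition 5.1** *For every $M$, we have $\mathcal B_{M+1}\le\overline{\mathcal V}_M\le\mathcal B_M$.*

*Proof* A bang-bang control with at most $M$ switches equals $\operatorname{sign}p$ for some nonzero $p\in\Pi_M$. It is the only admissible maximizer of $\int pv$, so no other admissible control has the same coefficients. This proves the right inequality.

For $a\in\mathbb D_M$, let $v$ maximize $\int s^{M+1}v(s)\,\mathrm ds$ over the weakly compact set $\mathbb U_M(a)$. Its vector of moments of orders $0,\dots,M+1$ lies on the boundary of the convex set of all such vectors. A supporting hyperplane gives a nonzero $p\in\Pi_{M+1}$ with $v=\operatorname{sign}p$. Thus $\mathbb U_M(a)$ contains a control of cost at least $\mathcal B_{M+1}$. □

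### 5.2 Asymptotics of the Gap

If an optimal control is bang-bang with finitely many switches, Proposition 5.1 shows that $\overline{\mathcal V}_M=\mathcal V$ for large $M$. For singular arcs we use a global form of the usual growth condition for bang-singular extremals [18].

**Assumption 5.1** *The set $\Sigma$ is finite, and there is $\gamma>0$ such that every admissible control $u+w$ satisfies*

$$J(u+w)-J(u)\ge\gamma\big(\|W_1\|_{L^2}^2+W_1(T)^2\big).$$

Let $R(s):=\nabla\Psi(x(T))^{\mathsf T}b_2(T,s)$. This is the coefficient in Kelley's necessary condition [12].

**Theorem 5.1** *In the setting of this section, let Assumptions 4.1, 5.1, and A1–A3 hold. Then $R\ge2\gamma$ on $S$, and*

$$\lim_{M\to\infty}M^2\Big(\sup_{v\in\mathbb U_M(a^M)}J(v)-\mathcal V\Big)=\frac1{24}\int_S\frac{R\,(1-u^2)^2}{\omega_S^2}\,\mathrm ds,\tag{10}$$

$$\lim_{M\to\infty}M^2\big(\overline{\mathcal V}_M-\mathcal V\big)=\mathcal C:=\frac1{24}\Big(\int_S\big(R\,(1-u^2)^2\big)^{1/3}\,\mathrm ds\Big)^3.\tag{11}$$

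The proof is in Appendix B.

**Remark 5.1** By Hölder's inequality, the constant in (11) is at most the one in (10). Equality would require $\omega_S$ to be proportional to $(R(1-u^2)^2)^{1/3}$, which is impossible because $\omega_S$ is unbounded. For large $M$, the coefficients of the optimal control therefore do not minimize the upper bound.

**Corollary 5.1** *Under the assumptions of Theorem 5.1, the least order $M$ with $\overline{\mathcal V}_M-\mathcal V\le\varepsilon$ is $(1+o(1))\sqrt{\mathcal C/\varepsilon}$ as $\varepsilon\to0$. A branch-and-lift implementation whose upper bounds at order $M$ are at least $\overline{\mathcal V}_M$ needs at least this many lifting steps to reach tolerance $\varepsilon$.*

*Proof* The sequence $\overline{\mathcal V}_M$ is nonincreasing by Proposition 5.1, and $\mathcal C>0$, so (11) gives the first claim. The second follows because a valid global lower bound is at most $\mathcal V$. □

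The condition on the upper bounds is the one prescribed in [1, Sect. 5.1]. The corollary does not cover variants that use the cost of an individual feasible control as their upper bound.

## 6 Case Study: A Bang-Singular-Bang Control

Consider

$$\dot x_1=u,\qquad\dot x_2=x_1^2,\qquad x(0)=(1,0)^{\mathsf T},\qquad T=3,\qquad\Psi(x)=x_2+\big(x_1-\tfrac32\big)^2.$$

Let $u$ equal $-1$, $0$, and $1$ on $(0,1)$, $(1,2)$, and $(2,3)$, respectively. Integration by parts gives

$$J(u+w)-J(u)=\int_0^1(1-s)^2w\,\mathrm ds-\int_2^3(s-2)^2w\,\mathrm ds+\|W_1\|_{L^2}^2+W_1(3)^2.$$

Admissibility forces $w\ge0$ on $(0,1)$ and $w\le0$ on $(2,3)$. Hence Assumption 5.1 holds with $\gamma=1$, and $\mathcal V=11/12$.

Here $S=[1,2]$, $\omega_S(t)=1/(\pi\sqrt{(t-1)(2-t)})$, $b_2=(0,2)^{\mathsf T}$, and $R=2$. Theorem 4.1 gives the following rates.

| Time | Arc | $\operatorname{diam}\mathbb E_M(t,a^M)$ |
|---|---|---|
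| $0<t<1$ | bang | $\exp\big(-M\operatorname{arcosh}(3-2t)+o(M)\big)$ |
| $1<t<2$ | singular | $(1+o(1))\,\pi\sqrt{(t-1)(2-t)}\,/M$ |
| $2<t\le3$ | bang | $(1+o(1))\,\pi^2/(72M^2)$ |

By Theorem 5.1, the gap of the upper bound is asymptotic to $\pi^2/(72M^2)$ at the coefficients of the optimal control, and to $1/(12M^2)$ at the best coefficients. The required order is asymptotic to $(12\varepsilon)^{-1/2}$.

## 7 Conclusions

For smooth single-input systems with Legendre parameterization, and for controls with finitely many interior arcs, the parameterization error of branch-and-lift can contract at three different speeds along one trajectory. The constants are determined by the potential theory of the interior arcs. Without state constraints and under quadratic growth, singular arcs limit the min-max upper bound to second-order convergence, however accurate the enclosures are. The results do not cover the junction times themselves, the exact rate after an interior arc for nonlinear systems with $\mathbb L(t)=\{0\}$, or systems with several inputs.

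## Appendix A: Proof of Theorem 4.1

We first bound all elements of $\mathbb W_M$, then construct elements that nearly attain the bounds, and finally pass to the state space. The bounds use the Cauchy transform

$$F_w(z):=\int_0^T\frac{w(s)}{z-s}\,\mathrm ds.$$

Since $|w|\le2$, we have for real $s$ and $y\neq0$

$$|F_w(s+\mathrm iy)|\le C\log(2+1/|y|),\qquad|F_w'(s+\mathrm iy)|\le2\pi/|y|.\tag{12}$$

Put $d(z):=\min\{1,\operatorname{dist}(z,\Sigma)\}$, with $d=1$ if $\Sigma$ is empty.

**Lemma A.1** *Let $K\subset\mathbb C\setminus S$ be compact and $\epsilon>0$. For all large $M$, all $w\in\mathbb W_M$, and all $z\in K\setminus[0,T]$,*

$$|F_w(z)|\le\frac{e^{-M(g_S(z)-\epsilon)}}{d(z)\operatorname{dist}(z,[0,T])}.$$

*Proof* Enlarge each interval of $S$ slightly at both ends. By P3, the resulting set $S'$ can be chosen disjoint from $K$, with $g_{S'}\ge g_S-\epsilon/2$ on $K$.

The control switches finitely often outside $S'$. Let $r$ be a real polynomial whose zeros are simple and consist of these switching times and the midpoints of those components of $S'$ across which $u$ changes sign. Choose its sign so that $ru\ge0$ on $[0,T]\setminus S'$. Then $|r|\ge d/C$ on $K$.

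Let $Q:=rq_n^2\in\Pi_M$, where $q_n$ is a Fekete polynomial of $S'$ and $n=\lfloor(M-\deg r)/2\rfloor$. Outside $S'$, admissibility gives $uw\le0$, hence $Qw\le0$. Since $\int Qw=0$,

$$\int_0^T|Qw|\,\mathrm ds=2\int_0^T(Qw)_+\,\mathrm ds\le C\|q_n\|_{S'}^2.$$

The quotient $(Q(z)-Q(s))/(z-s)$ is a polynomial in $s$ of degree less than $M$. Therefore

$$Q(z)F_w(z)=\int_0^T\frac{Q(s)w(s)}{z-s}\,\mathrm ds.$$

Dividing by $Q(z)$ and applying P4 proves the claim. □

**Lemma A.2** *Let $K\subset[0,T]\setminus S$ be compact, let $h$ be an entire function, and let $\epsilon>0$. For all large $M$, all $w\in\mathbb W_M$, and all $t\in K$,*

$$\Big|\int_0^thw\,\mathrm ds\Big|\le e^{\epsilon M}\frac{\eta}{d(t)+\sqrt\eta},\qquad\eta:=e^{-Mg_S(t)}.$$

*Proof* Let $\Gamma_t$ be the boundary of the rectangle $[-L,t]\times[-L,L]$. By P1, for a fixed large $L\geq1$ we have $g_S\ge g_S(t)$ on $\Gamma_t$ for all $t\in K$. Cauchy's formula gives

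$$\int_0^thw\,\mathrm ds=\frac1{2\pi\mathrm i}\oint_{\Gamma_t}hF_w\,\mathrm dz.$$

Fubini's theorem applies because $\int_0^T|z-s|^{-1}\mathrm ds$ has only a logarithmic singularity on $\Gamma_t$.

Put $y_0:=\eta/(d(t)+\sqrt\eta)$, so that $\log(1/y_0)=O(M)$. By (12), the points $t+\mathrm iy$ with $|y|\le y_0$ contribute at most $CMy_0$. For $y_0\le|y|\le L$ we have

$$d(t+\mathrm iy)\ge\frac{d(t)+y_0}C\ge\frac{d(t)+\sqrt\eta}{2C}.$$

Apply Lemma A.1 with $\epsilon/2$ on the union of the contours. These points then contribute at most $Ce^{\epsilon M/2}y_0\log(L/y_0)$. The other three sides contribute at most $Ce^{\epsilon M/2}\eta$, and $\eta\le2y_0$. □

The next lemma gives the sharp bounds on interior arcs.

**Lemma A.3** *For $t\in S^\circ$,*

$$\limsup_{M\to\infty}\ \sup_{w\in\mathbb W_M}M|W_1(t)|\le\tfrac12\ell(t).$$

*Moreover, every weak-$*$ limit $\rho$ of $M^2W_1^2$, with $w\in\mathbb W_M$ and $M\to\infty$, satisfies $0\le\rho\le\ell^2/12$ almost everywhere.*

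*Proof* *Step 1: Decay near the real axis.* Fix $t\in S^\circ$ and $0<\Lambda<\Lambda_1<\pi\omega_S(t)$. By P2, there is $\delta>0$ such that $g_S(z)\ge\Lambda_1\operatorname{Im}z$ on $\Omega:=[t-2\delta,t+2\delta]\times[0,2\delta]$. Consider the subharmonic function

$$\phi(z):=\log\frac{|F_w'(z+\mathrm i/M)|}{2\pi M}+\Lambda_1M\operatorname{Im}z.$$

By (12), its first term is nonpositive on $\Omega$. Hence $\phi\le0$ on the bottom side, and, for any $\epsilon>0$, we have $\phi\le\epsilon M$ where $\operatorname{Im}z\le\epsilon/\Lambda_1$. On the rest of $\Omega$, Lemma A.1 and Cauchy's estimate on discs of radius $1/M$ give $\phi\le\epsilon M$ for large $M$.

By the maximum principle, $\phi$ is at most $\epsilon M$ times the harmonic measure of the other three sides. At $s+\mathrm iy$ with $|s-t|\le\delta$ and $0\le y\le\delta$, this harmonic measure is at most $C_\delta y$. Taking $\epsilon=(\Lambda_1-\Lambda)/C_\delta$, we obtain at these points

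$$|F_w'(s+\mathrm iy+\mathrm i/M)|\le2\pi Me^{-\Lambda My}.\tag{13}$$

*Step 2: Rescaled limits have a spectral gap.* Take any sequence of orders $M\to\infty$, perturbations $w\in\mathbb W_M$, and times $t_M\to t$. Put $U_M(\sigma):=M^2W_2(t_M+\sigma/M)$. By (2), the functions $U_M,U_M',U_M''$ and a primitive of $U_M$ are uniformly bounded. Along a subsequence, $U_M\to U$ in $C^1_{\rm loc}$ and $U_M''\to U''$ weakly-$*$. The limit is bounded, has a bounded primitive, and satisfies

$$-(1+u(t))\le U''\le1-u(t).$$

Let $k_y(\sigma):=(\sigma+\mathrm iy)^{-2}$. Then $F_w'(t_M+(\sigma+\mathrm iy)/M)=-M(U_M''*k_y)(\sigma)$. Thus (13) gives $\|U''*k_y\|_\infty\le2\pi e^{-\Lambda(y-1)}$ for $y\ge1$.

The Fourier transform of $k_y$ equals $-2\pi\xi e^{-y\xi}$ for $\xi>0$. Let $\psi$ be a Schwartz function with $\hat\psi\in C_c^\infty(0,\Lambda')$, where $\Lambda'<\Lambda$. Then $\psi=k_y*\psi_y$, where $\hat\psi_y=\hat\psi/\hat k_y$ and $\|\psi_y\|_{L^1}\le Cy^2e^{\Lambda'y}$. Letting $y\to\infty$ shows that $U''*\psi=0$.

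Since $U$ is real and $\Lambda<\pi\omega_S(t)$ was arbitrary, $\hat U$ vanishes for $0<|\xi|<\pi\omega_S(t)$. Now convolve $U$ with a Schwartz function whose transform equals one near zero and is supported in $|\xi|<\pi\omega_S(t)$. The result is a polynomial with a bounded primitive, hence zero. So $\hat U$ also vanishes near zero.

*Step 3: The constants.* Proposition 3.1 applies to every such limit $U$, with $\bar u=u(t)$ and $\omega=\omega_S(t)$. Arguing by contradiction, for every $\epsilon>0$ there is therefore an interval around $t$ on which, for all large $M$ and all $w\in\mathbb W_M$, the values of $MW_1$ and $M^2W_2$ lie within $\epsilon$ of $U_*'(\mathbb R)$ and $U_*(\mathbb R)$, respectively. With (3), this proves the first claim.

Shrink this interval so that $|u-u(t)|\le\epsilon$ on it. On any compact subinterval, apply Lemma 3.1 to $W_1$ with

$$\alpha=1+u(t)+\epsilon,\qquad\beta=1-u(t)+\epsilon,\qquad\mu=\frac1{M^2}\Big(\frac{1-u(t)^2}{4\omega_S(t)^2}+2\epsilon\Big).$$

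The last term in that lemma is $O(M^{-3})$. Hence $\rho\le\ell(t)^2/12+O(\epsilon)$ almost everywhere near $t$. This proves the bound at all Lebesgue points of $\rho$ in $S^\circ$. Off $S$, Lemma A.2 gives $\rho=0$. □

For the constructions, let $S_0\subset\operatorname{int}S$ be obtained by shortening each interval of $S$ slightly at both ends. Then $\|u\|_{S_0}<1$. For a bounded function $\zeta$, define

$$N_M(\zeta):=\sup\Big\{\Big|\int_0^T\zeta p\,\mathrm ds\Big|\ :\ p\in\Pi_M,\ \|p\|_{S_0}\le1\Big\}.$$

**Lemma A.4** *There are linear operators $P_M$ such that $P_M\zeta$ is supported in $S_0$, the function $\zeta-P_M\zeta$ is orthogonal to $\Pi_M$, and $\|P_M\zeta\|_\infty\le CM^2N_M(\zeta)$ for real $\zeta$.*

*Proof* Let $q\in\Pi_M$ satisfy $\int_{S_0}qp=\int_0^T\zeta p$ for all $p\in\Pi_M$, and put $P_M\zeta:=q\mathbf 1_{S_0}$. Nikolskii's inequality [3] on each component of $S_0$ gives

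$$\|q\|_{S_0}^2\le CM^2\int_{S_0}q^2=CM^2\int_0^T\zeta q\le CM^2N_M(\zeta)\|q\|_{S_0}.\qquad\square$$

**Lemma A.5** *Let $\theta:=(1+\delta)\theta_{S_0}$ with $\delta>0$, let $c\in C_c^\infty(\operatorname{int}S_0)$, and let $k\ne0$ be an integer. Then $N_M(ce^{\mathrm ikM\theta})=O(M^{-n})$ for every $n$.*

*Proof* By conjugation, we may take $k>0$. Let $\tilde c(s+\mathrm iy)$ be $\sum_{j=0}^nc^{(j)}(s)(\mathrm iy)^j/j!$ times a smooth cutoff in $y$ that equals one near zero and has small support. Then $|\bar\partial\tilde c|\le Cy^n$ for $y\geq0$.

If $p\in\Pi_M$ and $\|p\|_{S_0}\le1$, then P2 and P4 give $|pe^{\mathrm ikM\theta}|\le e^{-\delta Mg_{S_0}}\le e^{-My/C}$ on the upper half of the support of $\tilde c$. By Stokes' theorem,

$$\Big|\int ce^{\mathrm ikM\theta}p\,\mathrm ds\Big|\le C\int_0^\infty y^ne^{-My/C}\,\mathrm dy=O(M^{-n-1}).\qquad\square$$

For $|\bar u|<1$, let $\tau(\bar u,\cdot)$ be the $2\pi$-periodic triangle wave with mean zero, slopes $1-\bar u$ and $-(1+\bar u)$, and a maximum at zero. Its amplitude is $\pi(1-\bar u^2)/2$, and its mean square is one third of the squared amplitude. Its Fourier coefficients are smooth in $\bar u$.

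**Lemma A.6** *Let $\chi\in C_c^\infty(S^\circ)$ with $0\le\chi\le1$, and let $\epsilon>0$. There is a function $\theta$, smooth with $\theta'>0$ near $\operatorname{supp}\chi$, with the following property. For all large $M$ and every $\vartheta\in\mathbb R$, some $w\in\mathbb W_M$ satisfies*

$$\Big\|MW_1-\frac{\chi}{\pi\omega_S}\,\tau(u,M\theta+\vartheta)\Big\|_\infty\le\epsilon.\tag{14}$$

*Proof* Let $0<\delta<1$. By P3, choose $S_0$ with $\operatorname{supp}\chi\subset\operatorname{int}S_0$ and $|\omega_{S_0}-\omega_S|\le\delta$ on $\operatorname{supp}\chi$. Put $b:=1-\|u\|_{S_0}$ and $\theta:=(1+\delta)\theta_{S_0}$. Choose a smooth $\tilde u$ with $|\tilde u-u|\le\delta b/2$ on $\operatorname{supp}\chi$.

Let $\tilde\tau$ be a Fejér mean of $\tau$ in its second argument with $|\tilde\tau-\tau|\le\delta$. It has mean zero and satisfies $|\bar u+\partial_2\tilde\tau(\bar u,\cdot)|\le1$. Define

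$$Y:=\frac{\lambda}{M\theta'}\,\tilde\tau(\tilde u,M\theta+\vartheta),\qquad\lambda:=(1-\delta)\chi.$$

Then $Y$ is supported in $S_0$, and

$$u+Y'=(1-\lambda)u+\lambda(\tilde u+\partial_2\tilde\tau)+\lambda(u-\tilde u)+O(M^{-1}).$$

Hence $|u+Y'|\le1-\delta b/2+O(M^{-1})$ on $S_0$.

The function $Y'$ is a linear combination, with bounded coefficients, of finitely many functions of the form in Lemma A.5. By Lemma A.4, $\|P_MY'\|_\infty=O(M^{-2})$. Thus $w:=Y'-P_MY'$ belongs to $\mathbb W_M$ for large $M$, and $MW_1=MY+O(M^{-1})$. Since $\tau$ is uniformly continuous, (14) holds if $\delta$ was chosen small enough. □

*Proof of statement 1* The set $\{MW_1(t)\mid w\in\mathbb W_M\}$ is an interval. Apply Lemma A.6 with $\chi(t)=1$, choosing $\vartheta$ to place a maximum or a minimum of the wave at $t$. Together with Lemma A.3, this shows that the interval converges to $[-\ell(t)/2,\ell(t)/2]$. By (2), (4), and Lemma 3.2,

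$$x(t,u+w)-x(t)=W_1(t)G(x(t))+O(M^{-2}),$$

which gives (7). □

*Proof of statement 2* The values $W_1(t)$ and $W_2(t)$ vanish if $t=T$, and they are exponentially small by Lemma A.2 if $t\notin S$.

The last integral in (6) is $o(M^{-2})$. Indeed, replacing $\partial_sb_1(t,\cdot)$ by a smooth function at $L^1$-distance $\epsilon$ changes it by at most $C\epsilon M^{-2}$. For a smooth function, one more integration by parts and (2) give $O(M^{-3})$. Lemma 3.2 now yields

$$M^2\big(x(t,u+w)-x(t)\big)=\frac12\int_0^tb_2(t,s)\,M^2W_1(s)^2\,\mathrm ds+o(1).\tag{15}$$

The functions $M^2W_1^2$ are uniformly bounded. By Lemma A.3, every limit point of the left-hand side therefore lies in $\mathbb L(t)$.

Conversely, the square of the wave in (14) converges weakly-$*$ to $\chi^2\ell^2/12$, because $\theta'>0$. The functions $\chi^2$ are dense in $\{0\le\nu\le1\}$ for the $L^1(S)$ norm. By (15), the distance from any point of $\mathbb L(t)$ to $M^2\mathbb X_M(t)$ tends to zero. As $\mathbb L(t)$ is compact and the sets $M^2\mathbb X_M(t)$ are uniformly bounded, (8) follows. □

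*Proof of statement 3* We start with the upper bounds. If $f(x)=Ax+c$ and $G$ is constant, the state error is $\int_0^te^{A(t-s)}Gw(s)\,\mathrm ds$. Lemma A.2 bounds it by $e^{-M\kappa g_S(t)+o(M)}$, since $d(t)=0$ exactly when $t\in\Sigma$.

If $t<\min S$, then (4) and Lemma 3.2 bound the state error by $C(|W_1(t)|+\int_0^t|W_1|\,\mathrm ds)$. On $[0,t]$ we have $g_S\ge g_S(t)$. With $\eta=e^{-Mg_S(t)}$, Lemma A.2 therefore gives

$$|W_1(s)|\le e^{\epsilon M}\frac{\eta}{d(s)+\sqrt\eta},\qquad0\le s\le t.$$

At $s=t$ this is $O(e^{\epsilon M}\eta^\kappa)$. Its integral is $O(Me^{\epsilon M}\eta)$, because $\Sigma$ has finitely many points in a neighborhood of $[0,t]$. This proves the upper bound in the second case.

For (9), fix $\epsilon>0$ and choose $S_0$ with $g_{S_0}(t)<g_S(t)+\epsilon$. Put $E:=e^{M(g_S(t)+\epsilon)}$. By P4 and Cauchy's estimate, every $p\in\Pi_M$ with $\|p\|_{S_0}\le1$ is bounded by $CE$ near $t$, together with its first three derivatives. Let

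$$h:=e^{-\kappa M(g_S(t)+2\epsilon)},\qquad\sigma:=-u(t^-).$$

If $t\notin\Sigma$, define

$$\zeta_1:=\sigma\mathbf 1_{[t-h,t]},\qquad\zeta_2:=\sigma\mathbf 1_{[t,t+h]}.$$

Then $N_M(\zeta_i)\le ChE$ and $N_M(\zeta_1-\zeta_2)\le Ch^2E$. If $t\in\Sigma$, define

$$\zeta_1:=\sigma\big(\mathbf 1_{[t-h,t]}-\mathbf 1_{[t,t+h]}\big),\qquad\zeta_2:=\tfrac\sigma4\big(\mathbf 1_{[t-2h,t]}-\mathbf 1_{[t,t+2h]}\big).$$

Both have mean zero, and their difference is orthogonal to $\Pi_2$. So $N_M(\zeta_i)\le Ch^2E$ and $N_M(\zeta_1-\zeta_2)\le Ch^4E$.

In both cases, Lemma A.4 gives $\|P_M\zeta_i\|_\infty\to0$ and $\|P_M(\zeta_1-\zeta_2)\|_\infty=o(h)$. For large $M$, the controls $v_i:=u+\zeta_i-P_M\zeta_i$ therefore lie in $\mathbb U_M(a^M)$. Their states differ by $o(h)$ at time $t-2h$, and both states tend to $x(t)$ uniformly on $[t-2h,t]$. Hence

$$x(t,v_1)-x(t,v_2)=G(x(t))\int_{t-2h}^t(\zeta_1-\zeta_2)\,\mathrm ds+o(h).$$

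The integral has modulus $h$ or $h/2$. Since $G(x(t))\ne0$ and $\epsilon$ is arbitrary, (9) follows. □

## Appendix B: Proof of Theorem 5.1

By (15), every $w\in\mathbb W_M$ satisfies

$$J(u+w)-\mathcal V=\tfrac12\int_0^TRW_1^2\,\mathrm ds+o(M^{-2}).$$

Assumption 5.1, applied to the perturbations of Lemma A.6, gives $\int(R/2-\gamma)\chi^2\ell^2\ge0$ for all $\chi$. Thus $R\ge2\gamma$ on $S$. Maximizing the linear function $\nabla\Psi(x(T))^{\mathsf T}(\cdot)$ over $\mathbb L(T)$ now gives (10).

By Proposition 5.1, it remains to show that $M^2(\mathcal B_M-\mathcal V)\to\mathcal C$. Small multiples of any $W_1\in C_c^\infty(S^\circ)$, of either sign, give admissible controls. Optimality and (5) therefore imply

$$\nabla\Psi(x(T))^{\mathsf T}b_1(T,s)=0\qquad\text{for }s\in S.\tag{16}$$

**Lemma B.1** *We have $\limsup_{M\to\infty}M^2(\mathcal B_M-\mathcal V)\le\mathcal C$.*

*Proof* Let $\rho$ be a positive continuous probability density on $S$. Cut $S$ into intervals, called cells, at the $N$-quantiles of $\rho$ and at the ends of its components.

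On each cell, the density $(1+u)/2\in[0,1]$ has some mass $m$, and its centroid is at distance at least $m/2$ from both ends. Set $v=1$ on the interval of length $m$ around this centroid, and $v=-1$ on the rest of the cell. Set $v=u$ off $S$. This control has at most $2N+O(1)$ switches, so we can keep their number at most $M$ with $N=M/2-O(1)$.

For $w=v-u$, both $W_1$ and $W_2$ vanish at the cell boundaries and off $S$. Hence $W_1=O(M^{-1})$ and $W_2=O(M^{-2})$. Lemma 3.2 and (16) give

$$J(v)-\mathcal V=\tfrac12\int_SRW_1^2\,\mathrm ds+O(M^{-3}).$$

A cell containing a fixed $s\in S^\circ$ has length $h=(2+o(1))/(M\rho(s))$. On it, $W_1$ is within $o(h)$ of one period of a triangle wave of amplitude $h(1-u(s)^2)/4$. The cell average of $M^2W_1^2$ thus tends to $(1-u(s)^2)^2/(12\rho(s)^2)$. By bounded convergence and the continuity of $R$,

$$\limsup_{M\to\infty}M^2(\mathcal B_M-\mathcal V)\le\frac1{24}\int_S\frac{R(1-u^2)^2}{\rho^2}\,\mathrm ds.$$

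The function $(R(1-u^2)^2)^{1/3}$ is Riemann integrable on $S$, so it has positive continuous majorants $\tilde\rho$ with nearly the same integral. For $\rho=\tilde\rho/\int_S\tilde\rho$, the right-hand side is at most $(\int_S\tilde\rho)^3/24$. □

**Lemma B.2** *We have $\liminf_{M\to\infty}M^2(\mathcal B_M-\mathcal V)\ge\mathcal C$.*

*Proof* Work along a subsequence that attains the lower limit. Let $v=u+w$ be bang-bang with at most $M$ switches and $J(v)\le\mathcal B_M+M^{-3}$. Write $W:=W_1$ and $h:=W(T)$. Lemma B.1 and Assumption 5.1 give $\|W\|_{L^2}+|h|\le C/M$. Since $W$ is 2-Lipschitz, $\|W\|_\infty\to0$. After a further extraction, $MW$ converges weakly in $L^2$ to some $Y$, and $Mh$ converges.

*Step 1: Second-order expansion.* Put $e_1(t):=\int_0^tb_1(t,s)W\,\mathrm ds$. Lemma 3.2 gives $e-e_1=O(\|W\|_{L^2}^2)$. Keeping the quadratic terms in its proof yields

$$\begin{aligned}e(T)={}&e_1(T)+\tfrac12\int_0^Tb_2(T,s)W^2\,\mathrm ds\\&+\int_0^TZ(T,s)\Big(W\,D[G,f]\,e_1+\tfrac12(D^2f+uD^2G)(e_1,e_1)\Big)\mathrm ds+O\big(\|W\|_\infty\|W\|_{L^2}^2\big),\end{aligned}$$

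with derivatives evaluated at $x(s)$. A Taylor expansion of $\Psi(\varphi_h(x(T)+e(T)))$ then gives

$$J(v)-\mathcal V=\mathcal L(W,h)+\tfrac12\int_0^TRW^2\,\mathrm ds+\mathcal K(W,h)+o(M^{-2}).\tag{17}$$

Here $\mathcal L(W,h)=\nabla\Psi(x(T))^{\mathsf T}(e_1(T)+hG(x(T)))$. By (16), for given $h$ it does not depend on the values of $W$ on $S$. The term $\mathcal K$ is a quadratic form in which every summand contains a factor $e_1$ or $h$. The map $W\mapsto e_1$ is compact from $L^2$ to $C[0,T]$, so $\mathcal K$ is weakly sequentially continuous.

*Step 2: Removing the oscillations.* Let $I\subset S^\circ$ be a finite union of disjoint compact intervals of positive length, and choose $b>0$ with $|u|\le1-2b$ near $I$. The set $\{|W|>M^{-5/6}\}$ has measure $O(M^{-1/3})$. We can therefore enlarge the intervals of $I$ by $o(1)$ to obtain a set $I_M$ with $|W|\le M^{-5/6}$ at all its endpoints.

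Choose smooth functions $Y_M\to Y$ in $L^2$ with $\|Y_M\|_{C^1}\le M^{1/6}$. Define $\tilde W:=W$ outside $I_M$. On $I_M$, let $\tilde W$ be $Y_M/M$ plus linear ramps of slope $\pm b$ at the endpoints, chosen to make $\tilde W$ continuous. The ramps have height and length $O(M^{-5/6})$, so their squared $L^2$ norm is $O(M^{-5/2})$.

For large $M$, the control $\tilde v:=u+\tilde W'$ is admissible. Moreover, $\tilde W(T)=h$, $\|\tilde W\|_\infty\to0$, $M\tilde W\rightharpoonup Y$, and $\|M\tilde W-Y\|_{L^2(I_M)}\to0$. Thus (17) also applies to $\tilde v$, with the same linear term and, up to $o(M^{-2})$, the same value of $\mathcal K$. Since $J(\tilde v)\ge\mathcal V$ and $R\ge0$ on $S$,

$$M^2(J(v)-\mathcal V)\ge\tfrac12\int_IR\,(M^2W^2-Y^2)\,\mathrm ds+o(1)=\tfrac12\int_IR\,(MW-Y)^2\,\mathrm ds+o(1).\tag{18}$$

*Step 3: Counting switches.* Let $\tilde Y$ be smooth and within $\epsilon$ of $Y$ in $L^2$, and put $V:=W-\tilde Y/M$. The last integral in (18) differs from $M^2\int_IRV^2$ by $O(\epsilon)$.

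Partition $I$ into intervals $I_1,\dots,I_n$. Let $R_j:=\min_{I_j}R$, and choose $0<\alpha_j<\min_{I_j}(1+u)$ and $0<\beta_j<\min_{I_j}(1-u)$. Since $\|W\|_\infty\to0$, the following holds on $I_j$ for large $M$:

- the set $\{v=1\}$ has measure at least $\alpha_j|I_j|/2$, and $V'\ge\beta_j$ on it;
- the set $\{v=-1\}$ has measure at least $\beta_j|I_j|/2$, and $V'\le-\alpha_j$ on it.

If $v$ switches $k_j$ times inside $I_j$, each of these sets consists of at most $(k_j+2)/2$ intervals. A monotone function with slope at least $\sigma$ in modulus on an interval of length $l$ has squared $L^2$ norm at least $\sigma^2l^3/12$ there. By Jensen's inequality,

$$\int_{I_j}RV^2\,\mathrm ds\ge\frac{c_j}{(k_j+2)^2},\qquad c_j:=\frac{R_j\alpha_j^2\beta_j^2(\alpha_j+\beta_j)|I_j|^3}{24}.$$

As $\sum_j(k_j+2)\le M+2n$, Hölder's inequality gives

$$\liminf_{M\to\infty}M^2\int_IRV^2\,\mathrm ds\ge\Big(\sum_jc_j^{1/3}\Big)^3.$$

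Let $\alpha_j,\beta_j$ tend to their upper bounds and refine the partition. The right-hand side tends to $\frac1{12}\big(\int_I(R(1-u^2)^2)^{1/3}\big)^3$. Insert this in (18), let $\epsilon\to0$, and let $I$ exhaust $S^\circ$. □

Lemmas B.1 and B.2, together with Proposition 5.1, prove (11).
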